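\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\cH}{\mathcal H}

\title{A Short Proof of Logarithmic Regret\\ for Natural Boundary Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Arya and Ong that Natural Boundary Learning has $O(d\log n)$ expected regret in two-arm single-index bandits with a shared unknown monotone link. Applying Stein's identity along the current decision boundary yields an exact formula for the mean update in terms of one scalar function. Local stability then follows from the mean value theorem, with a radius that does not depend on the dimension. A single induction on an exponential moment handles the initialization, the convergence rate and the probability of leaving the stable region. The algorithm, the assumptions and the step-size condition are those of the original theorem.
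\end{abstract}

\section{Introduction}

A greedy contextual bandit policy learns from data selected by its own current estimate. Its analysis has to show that this feedback corrects errors rather than amplifying them. For linear rewards, sufficiently diverse contexts provide such a guarantee \cite{BBK}. Arya and Ong \cite{AO} recently obtained one for two arms with mean rewards $g(\beta_+^\top X)$ and $g(\beta_-^\top X)$, where the increasing link $g$ is unknown. Their algorithm, \emph{Natural Boundary Learning} (NBL), estimates only the unit normal of the optimal decision boundary. Their main theorem bounds its expected regret by $O(d\log n)$ when a \emph{decision stability coefficient} $\lambda_\star$ is positive.

The proof in \cite{AO} has a population part and a stochastic part. The first finds an equilibrium by reflection, computes a Jacobian from moving half-spaces and a second-order Stein identity, and controls the remainder in a chart of the sphere. The second combines a covering argument, a martingale maximal inequality and weighted chi-square concentration to keep the iterates near the equilibrium. It then obtains the rate from a separate mean-square recursion. We ask: \emph{can each part be reduced to one calculation?} It can. The greedy allocation is constant along the directions in which NBL moves, so the mean update can be computed exactly. Moreover, the rate and the localization are the mean and the tail of one random variable, so one exponential moment controls both.

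The proof has three steps. First, we derive the exact mean update and read off local stability (Proposition~\ref{prop:stability}). Second, we show by induction that the rescaled squared error has exponential moment at most $e^d$ (Proposition~\ref{prop:moment}). Third, we convert error into regret by conditioning, and recover the full theorem with its explicit bound (Theorem~\ref{thm:regret}). None of the tools listed in the preceding paragraph is needed, and no result of \cite{AO} is assumed.

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm, $(z)_+=\max\{z,0\}$, and $P_v^\perp=I_d-vv^\top$ for a unit vector $v$. The variables $Z,Z'$ are independent standard normals with density $\phi_0$, and $X\sim N(0,I_d)$. A random vector $\xi$ has \emph{variance proxy} $\sigma^2$ if $\E e^{w^\top\xi}\le e^{\sigma^2\|w\|^2/2}$ for all $w\in\R^d$.

\section{Setup and Related Work}

In round $t=1,\dots,n$, the learner sees a context $X_t\in\R^d$, chooses $A_t\in\{-1,+1\}$, and receives $Y_t=Y_{t,A_t}$, where $Y_{t,\pm}$ are the potential rewards. The $\sigma$-field generated by the contexts, actions and received rewards of the first $t$ rounds is $\cH_t$. The unknowns are a strictly increasing function $g:\R\to\R$ and distinct unit vectors $\beta_+,\beta_-\in\R^d$. We use the assumptions of \cite{AO}.

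\begin{assumption}[Gaussian contexts]\label{as:x}
Each $X_t$ has law $N(0,I_d)$ and is independent of $\cH_{t-1}$.
\end{assumption}

\begin{assumption}[Regular link]\label{as:g}
We have $g\in C^2(\R)$ and $|g|,|g'|,|g''|\le C_g(1+|z|^q)$ for some $C_g>0$ and $q\ge0$.
\end{assumption}

\begin{assumption}[Rewards]\label{as:y}
For all $t$ and $a$, $\E[Y_{t,a}\mid X_t,\cH_{t-1}]=g(\beta_a^\top X_t)$ and $|Y_{t,a}|\le B$ almost surely.
\end{assumption}

These three assumptions are in force throughout. Put
\[
\Delta=\|\beta_+-\beta_-\|,\qquad c=\frac\Delta2,\qquad
v^\star=\frac{\beta_+-\beta_-}{\Delta},\qquad
\theta=\frac{\beta_++\beta_-}{2}.
\]
Then $\beta_\pm=\theta\pm cv^\star$, $\theta\perp v^\star$ and $\|\theta\|^2=1-c^2$. Because $g$ is increasing, the better arm in round $t$ is the sign of $(v^\star)^\top X_t$. The regret is
\[
R_n=\sum_{t=1}^n\ell_t,\qquad
\ell_t=\max_a g(\beta_a^\top X_t)-g(\beta_{A_t}^\top X_t),
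\]
and Assumption~\ref{as:y} gives $\ell_t\le2B$.

\paragraph{Related work.}
The model, the algorithm, the coefficient $\lambda_\star$ and the theorem are due to Arya and Ong \cite{AO}, and we know of no proof other than theirs. We keep their overall plan of local stability, an exit time and a quadratic regret bound. We also use their decomposition of $\beta_\pm$ and their observation that normalizing an update does not increase the error.

Our tools also have precedents. Describing spherical dynamics by correlations with the hidden directions is standard for single-index models \cite{BGJ}, and formula \eqref{eq:price} is an instance of Price's theorem \cite{Price}. Recursions for the exponential moment of a rescaled squared error were used by Harvey, Liaw, Plan and Randhawa \cite{HLPR} for stochastic gradient descent, and by Chen, Maguluri and Zubeldia \cite{CMZ} for contractive stochastic approximation. Treating contraction and noise in turn with a rotation-invariant moment generating function is an idea of Altschuler and Talwar \cite{AT}. Lemma~\ref{lem:average} is the Gaussian averaging bound of Hsu, Kakade and Zhang \cite{HKZ}, whose short proof we include. What we add is the exact field \eqref{eq:field} and one invariant that covers both stages of NBL.

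\section{Stein Identification on a Half-Space}

Stein's identity \cite{Stein} is the integration-by-parts formula $\E[f(X)X]=\E[\nabla f(X)]$, valid when $f$ is $C^1$ and $f$ and $\nabla f$ grow at most polynomially. For a unit vector $\beta$ it gives
\begin{equation}\label{eq:stein}
\E[g(\beta^\top X)X]=\mu_g\beta,\qquad \mu_g=\E g'(Z)>0 .
\end{equation}
A greedy policy observes each arm only on a half-space. The indicator of a half-space is constant in directions parallel to its boundary, so integration by parts in those directions produces no boundary term. The result involves the scalar function
\[
\psi(\rho)=\E\Big[g'\big(\rho Z+\sqrt{1-\rho^2}\,Z'\big)\1\{Z>0\}\Big],\qquad -1\le\rho\le1 .
\]

\begin{lemma}[Half-space identity]\label{lem:half}
For all unit vectors $\beta$ and $v$,
\begin{equation}\label{eq:half}
\E\big[g(\beta^\top X)\1\{v^\top X>0\}P_v^\perp X\big]=\psi(\beta^\top v)\,P_v^\perp\beta .
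\end{equation}
Moreover, $\psi\in C^1[-1,1]$ and
\begin{equation}\label{eq:price}
\psi'(\rho)=\phi_0(0)\,\E g''\big(\sqrt{1-\rho^2}\,Z\big).
\end{equation}
\end{lemma}

The proofs for this section and the next are in Appendix~\ref{app:population}.

\section{Natural Boundary Learning and Decision Stability}

NBL works with the contrast $W_t=A_tY_tX_t$ and has two stages. In rounds $t\le n_0$, it chooses $A_t$ by an independent fair coin. It then sets $v_{n_0}=\overline W/\|\overline W\|$, where $\overline W=n_0^{-1}\sum_{t\le n_0}W_t$. If $\overline W=0$, any fixed unit vector may be used. By \eqref{eq:stein},
\begin{equation}\label{eq:initmean}
\E[W_t\mid\cH_{t-1}]=\tfrac12\mu_g(\beta_+-\beta_-)=c\mu_gv^\star,\qquad t\le n_0 .
\end{equation}
In rounds $t>n_0$, with step size $\eta_t=\gamma/(t+t_0)$ for some $\gamma>0$ and $t_0\ge0$, it sets
\[
A_t=\operatorname{sgn}(v_{t-1}^\top X_t),\qquad
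G_t=P_{v_{t-1}}^\perp W_t,\qquad
v_t=\frac{v_{t-1}+\eta_tG_t}{\|v_{t-1}+\eta_tG_t\|}.
\]

\paragraph{Population geometry.}
Assumptions~\ref{as:x} and~\ref{as:y} give $\E[G_t\mid\cH_{t-1}]=h(v_{t-1})$, where
\[
h(v)=\E\Big[\big(g(\beta_+^\top X)\1\{v^\top X>0\}-g(\beta_-^\top X)\1\{v^\top X<0\}\big)P_v^\perp X\Big].
\]
Applying \eqref{eq:half} to $(\beta_+,v)$ and to $(\beta_-,-v)$ evaluates this field on the whole sphere:
\begin{equation}\label{eq:field}
h(v)=P_v^\perp\big\{\psi(\beta_+^\top v)\,\beta_+-\psi(-\beta_-^\top v)\,\beta_-\big\}.
\end{equation}
Thus greedy sampling merely reweights the two index directions. At $v^\star$ both weights equal $\psi(c)$, and the field vanishes.

Let $U\sim N(0,1-c^2)$ be independent of $Z$. Arya and Ong define their coefficient through $\mu^\star=\E[g'(U+cZ)\1\{Z>0\}]$ and $m_2=\E g''(U)$. In our notation $\mu^\star=\psi(c)$ and $\phi_0(0)m_2=\psi'(c)$, so their coefficient is
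\begin{equation}\label{eq:lambda}
\lambda_\star=\Delta\mu^\star-2\phi_0(0)(m_2)_+\Big(1-\frac{\Delta^2}{4}\Big)
=2c\,\psi(c)-2(1-c^2)\big(\psi'(c)\big)_+ .
\end{equation}

\begin{assumption}[Decision stability]\label{as:stable}
$\lambda_\star>0$.
\end{assumption}

\begin{proposition}[Local stability]\label{prop:stability}
Under Assumption~\ref{as:stable}, for every $\lambda_0\in(0,\lambda_\star)$ there is $r_0>0$, depending only on $g$, $\Delta$ and $\lambda_0$, such that
\begin{equation}\label{eq:stab}
\langle v-v^\star,h(v)\rangle\le-\lambda_0\|v-v^\star\|^2
\qquad\text{for all unit $v$ with }\|v-v^\star\|\le r_0 .
\end{equation}
\end{proposition}

In \cite{AO} the radius comes from an expansion in a fixed dimension. Here its independence of $d$ is automatic, since $\psi$ does not involve $d$.

\section{Regret Guarantees}

As in \cite{AO}, fix \emph{any} positive pair $(r_0,\lambda_0)$ satisfying \eqref{eq:stab}. Decreasing $r_0$ if necessary, we take $r_0\le1$. Let
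\[
e_t=\|v_t-v^\star\|^2,\qquad \tau=\inf\{t\ge n_0:e_t>r_0^2\}.
\]
The proofs for this section are in Appendix~\ref{app:stochastic}.

\paragraph{Local stochastic convergence.}
Each stage of NBL adds noise to a vector and then normalizes it. The next two lemmas bound the noise and its effect on an exponential moment.

\begin{lemma}[Noise]\label{lem:noise}
Let $V$ be $W_t$ or $G_t$. Conditionally on $\cH_{t-1}$, the mean of $V$ has norm at most $B$, and $V$ minus its mean has variance proxy $2B^2$.
\end{lemma}

\begin{lemma}[Gaussian averaging]\label{lem:average}
If $\xi$ has variance proxy $\sigma^2$, $u\in\R^d$, $\alpha>0$ and $2\alpha\sigma^2<1$, then
\[
\E e^{\alpha\|u+\xi\|^2}\le\exp\Big\{\frac{\alpha(\|u\|^2+d\sigma^2)}{1-2\alpha\sigma^2}\Big\}.
\]
\end{lemma}

We expect $e_t$ to be of order $d/t$, so we rescale it by a linearly growing weight. Assuming $2\gamma\lambda_0>1$, define
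\[
K=B^2\max\Big\{\frac{96}{\Delta^2\mu_g^2},\frac{8\gamma^2}{2\gamma\lambda_0-1}\Big\},\qquad
\alpha_t=\frac{n_0}{K}\cdot\frac{t+t_0}{n_0+t_0},\qquad
S_t=\alpha_te_t\1\{\tau\ge t\}.
\]

\begin{proposition}[Exponential moment]\label{prop:moment}
If $1<2\gamma\lambda_0\le n_0$, then $\E e^{S_t}\le e^d$ for every $t\ge n_0$.
\end{proposition}

The reason is that, after Lemma~\ref{lem:average} is applied, one greedy step replaces the exponent $S_{t-1}$ by a convex combination of $S_{t-1}$ and $d$.

\paragraph{Localization.}
The indicator in $S_t$ keeps the step at which the exit occurs. On $\{\tau=t\}$ we therefore have $S_t>\alpha_tr_0^2\ge n_0r_0^2/K$. Jensen's and Markov's inequalities turn Proposition~\ref{prop:moment} into the two estimates we need:
\begin{equation}\label{eq:both}
\E S_t\le d,\qquad \Prob(\tau=t)\le\exp\big(d-n_0r_0^2/K\big),\qquad t\ge n_0 .
\end{equation}

\paragraph{From boundary error to regret.}
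A small error in the boundary makes a wrong action both unlikely and cheap. Each effect contributes one power of the error.

\begin{lemma}[Quadratic regret]\label{lem:gap}
There is $C_{\rm gap}<\infty$, depending only on $C_g$ and $q$, such that $\E[\ell_t\mid\cH_{t-1}]\le C_{\rm gap}\Delta\,e_{t-1}$ whenever $t>n_0$ and $e_{t-1}\le1$.
\end{lemma}

Summing this bound with the help of \eqref{eq:both} gives the main theorem of \cite{AO}.

\begin{theorem}[Regret of NBL]\label{thm:regret}
Let Assumptions~\ref{as:x}--\ref{as:stable} hold, let $r_0\in(0,1]$ and $\lambda_0>0$ satisfy \eqref{eq:stab}, and let $2\gamma\lambda_0>1$. Fix $C_0\ge\max\{5K/r_0^2,\,2\gamma\lambda_0\}$. If $n_0=\lceil C_0(d+\log n)\rceil<n$ and $0\le t_0\le C_{\rm off}n_0$, then
\[
\E R_n\le2Bn_0+C_{\rm gap}\Delta K(1+C_{\rm off})\,d\,\Big\{1+\log\frac{n+t_0}{n_0+t_0}\Big\}+2Bn^{-3}.
\]
In particular, $\E R_n=O(d\log n)$, and neither $C_0$ nor the implied constant depends on $d$ or $n$.
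\end{theorem}

By Proposition~\ref{prop:stability}, the theorem covers every $\gamma>1/(2\lambda_\star)$, with constants determined by $g$, $\Delta$, $B$, $\gamma$ and $C_{\rm off}$ alone.

\section{Conclusion}

The regret bound for NBL follows from the identity \eqref{eq:field} and the invariant $\E e^{S_t}\le e^d$. The identity shows that the two terms of the stability coefficient are the value and the slope of one function $\psi$. The invariant gives the rate and the exit probability together. Since \eqref{eq:field} holds on the whole sphere, it may also be useful for the global convergence questions raised in \cite{AO}, which we have not addressed.

\appendix

\section{Proofs for the population dynamics}\label{app:population}

\begin{proof}[Proof of Lemma~\ref{lem:half}]
The vector $P_v^\perp X$ is standard Gaussian on $v^\perp$ and is independent of $v^\top X$. Condition on $v^\top X$ and apply Stein's identity on $v^\perp$. The left side of \eqref{eq:half} becomes $\E[g'(\beta^\top X)\1\{v^\top X>0\}]\,P_v^\perp\beta$. This expectation is $\psi(\beta^\top v)$, because $\beta^\top X$ and $v^\top X$ are jointly normal with unit variances and correlation $\beta^\top v$.

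For $|\rho|<1$, put $s=\sqrt{1-\rho^2}$, $T=\rho Z+sZ'$ and $T'=sZ-\rho Z'$. Then $T,T'$ are independent standard normals, $\partial_\rho T=T'/s$, and $Z=\rho T+sT'$. Assumption~\ref{as:g} allows differentiation under the expectation. Integrating out $T'$ afterwards gives
\[
\psi'(\rho)=\frac1s\E\big[g''(T)\,T'\1\{T'>-\rho T/s\}\big]
=\frac1s\int g''(z)\,\phi_0(\rho z/s)\,\phi_0(z)\,dz .
\]
This is \eqref{eq:price}, since $\phi_0(\rho z/s)\phi_0(z)=\phi_0(0)\phi_0(z/s)$. By dominated convergence, $\psi$ and the right side of \eqref{eq:price} are continuous on $[-1,1]$, so the formula extends to the endpoints.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stability}]
Write $\varepsilon=\|v-v^\star\|$, $x=v^\top v^\star$, $y=v^\top\theta$ and $\rho_\pm=\pm\beta_\pm^\top v=cx\pm y$. By the mean value theorem, $\psi(\rho_+)-\psi(\rho_-)=2y\psi'(\rho)$ for some $\rho$ between $\rho_-$ and $\rho_+$. Hence \eqref{eq:field} reads
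\[
h(v)=c\{\psi(\rho_+)+\psi(\rho_-)\}P_v^\perp v^\star+2y\psi'(\rho)P_v^\perp\theta .
\]
Since $y=\theta^\top(v-xv^\star)$, we have $y^2\le(1-c^2)(1-x^2)$. Using also $h(v)\perp v$ and $1-x^2=\varepsilon^2(1+x)/2$, we obtain
\begin{align*}
\langle v-v^\star,h(v)\rangle
&=-c\{\psi(\rho_+)+\psi(\rho_-)\}(1-x^2)+2x\psi'(\rho)\,y^2\\
&\le-\varepsilon^2\cdot\frac{1+x}2\Big[c\{\psi(\rho_+)+\psi(\rho_-)\}-2(1-c^2)\big(x\psi'(\rho)\big)_+\Big].
\end{align*}
The factor multiplying $-\varepsilon^2$ is a continuous function of $(x,\rho_+,\rho_-,\rho)\in[-1,1]^4$, determined by $g$ and $c$. By \eqref{eq:lambda} it equals $\lambda_\star$ at $(1,c,c,c)$. By Cauchy--Schwarz, each of the four arguments is within $\varepsilon$ of the corresponding coordinate of that point. The factor therefore exceeds $\lambda_0$ once $\varepsilon\le r_0(g,\Delta,\lambda_0)$.
\end{proof}

\section{Proofs for the regret guarantees}\label{app:stochastic}

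\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Condition on $\cH_{t-1}$, fix $w\in\R^d$ and put $D=w^\top V$. Then $|D|\le B|\tilde w^\top X_t|$, where $\tilde w$ is $w$ or $P_{v_{t-1}}^\perp w$, so that $\|\tilde w\|\le\|w\|$. This gives $|\E D|\le B\|w\|$, which is the first claim. For the second, Jensen's inequality and the arithmetic--geometric mean inequality give
\[
\E e^{D-\E D}\le\E e^{D}\,\E e^{-D}\le(\E\cosh D)^2
\le\big(\E\cosh(B\tilde w^\top X_t)\big)^2\le e^{B^2\|w\|^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:average}]
Take $X\sim N(0,I_d)$ independent of $\xi$, and put $b=2\alpha\sigma^2$. By Tonelli's theorem and completing the square,
\[
\E e^{\alpha\|u+\xi\|^2}
=\E e^{\sqrt{2\alpha}\,X^\top(u+\xi)}
\le\E e^{\sqrt{2\alpha}\,X^\top u+b\|X\|^2/2}
=(1-b)^{-d/2}e^{\alpha\|u\|^2/(1-b)} .
\]
Now use $(1-b)^{-1}\le e^{b/(1-b)}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:moment}]
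We use induction on $t$.

\emph{Randomized stage.}
Let $\xi=\overline W/(c\mu_g)-v^\star$. By \eqref{eq:initmean}, Lemma~\ref{lem:noise} and successive conditioning, $\xi$ has variance proxy $\sigma^2=2B^2/(c^2\mu_g^2n_0)\le K/(12n_0)$. As $v_{n_0}$ is a nearest unit vector to $v^\star+\xi$, the triangle inequality gives $\|v_{n_0}-v^\star\|\le2\|\xi\|$. Thus $S_{n_0}\le\alpha\|\xi\|^2$ with $\alpha=4n_0/K$. Since $\alpha\sigma^2\le1/3$, Lemma~\ref{lem:average} with $u=0$ gives $\E e^{S_{n_0}}\le e^d$.

\emph{Greedy stage.}
Let $t>n_0$, $s=t+t_0$ and $\delta=\gamma\lambda_0-\frac12$, so that $0<2\delta<s$. Condition on $\cH_{t-1}$, which determines whether $\tau\ge t$, and suppose first that $\tau\ge t$. Put
\[
u=v_{t-1}-v^\star+\eta_th(v_{t-1}),\qquad \xi=\eta_t\{G_t-h(v_{t-1})\}.
\]
Because $G_t\perp v_{t-1}$, the vector $v_{t-1}+\eta_tG_t$ has norm at least one, so $v_t$ is its projection onto the unit ball. This projection is $1$-Lipschitz and fixes $v^\star$. Hence $e_t\le\|u+\xi\|^2$.

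By Lemma~\ref{lem:noise}, $\xi$ has variance proxy $\sigma^2=2B^2\eta_t^2$, and $\|h(v_{t-1})\|\le B$. With \eqref{eq:stab}, the latter gives
\[
\|u\|^2\le\Big(1-\frac{1+2\delta}s\Big)e_{t-1}+B^2\eta_t^2
\le\Big(1-\frac{2\delta}s\Big)\Big(1-\frac1s\Big)e_{t-1}+d\sigma^2 .
\]
The weights satisfy $\alpha_t(1-1/s)=\alpha_{t-1}$ and $\alpha_t\le s/K$. In particular, $2\alpha_t\sigma^2\le4B^2\gamma^2/(Ks)\le\delta/s$. Lemma~\ref{lem:average} and convexity of the exponential now yield
\[
\E[e^{S_t}\mid\cH_{t-1}]
\le\exp\Big\{\frac{(1-2\delta/s)S_{t-1}+(\delta/s)\,d}{1-\delta/s}\Big\}
\le(1-p)e^{S_{t-1}}+pe^d,
\]
where $p=\delta/(s-\delta)\in(0,1)$. If $\tau<t$, then $S_t=0$ and the same bound holds trivially. Taking expectations completes the induction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Condition on $\cH_{t-1}$, and write $v=v_{t-1}$ and $x=v^\top v^\star=1-e_{t-1}/2\ge1/2$. Put
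\[
Z=(v^\star)^\top X_t,\qquad U=\theta^\top X_t,\qquad N=(v/x-v^\star)^\top X_t .
\]
Both $\theta$ and $v/x-v^\star$ are orthogonal to $v^\star$, so $Z$ is independent of $(U,N)$. Also $\operatorname{Var}N=(1-x^2)/x^2\le4e_{t-1}$.

Since $v^\top X_t=x(Z+N)$, a wrong action requires $|Z|\le|N|$. Given $(U,N)$, this event has probability at most $2\phi_0(0)|N|\le|N|$. On this event, the mean value theorem gives
\[
\ell_t\le|g(U+cZ)-g(U-cZ)|\le\Delta|N|M,\qquad M=C_g\{1+(|U|+|N|)^q\}.
\]
Therefore
\[
\E\ell_t\le\Delta\,\E[N^2M]\le\Delta\,(\E N^4)^{1/2}(\E M^2)^{1/2}\le4\sqrt3\,\Delta\,e_{t-1}(\E M^2)^{1/2}.
\]
As $U$ and $N$ are centered normals of variance at most $4$, $\E M^2$ is bounded in terms of $C_g$ and $q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
The choice of $C_0$ ensures $n_0\ge2\gamma\lambda_0$ and $n_0r_0^2/K\ge5(d+\log n)$. By \eqref{eq:both}, $\Prob(\tau=t)\le n^{-5}$ for each $t$, so $\Prob(\tau<n)\le n^{-4}$. For $n_0\le t<n$, apply Lemma~\ref{lem:gap} on the event $\{\tau>t\}\in\cH_t$, and use $\ell_{t+1}\le2B$ on its complement. With \eqref{eq:both} and $t_0\le C_{\rm off}n_0$, this gives
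\[
\E\ell_{t+1}\le C_{\rm gap}\Delta\,\frac{\E S_t}{\alpha_t}+2Bn^{-4}
\le C_{\rm gap}\Delta K(1+C_{\rm off})\frac{d}{t+t_0}+2Bn^{-4}.
\]
Summing over $t$ and adding $2Bn_0$ for the randomized rounds proves the explicit bound. That bound is $O(d\log n)$ because $(n+t_0)/(n_0+t_0)\le n$, $n_0\le C_0(d+\log n)+1$ and $n\ge2$.
\end{proof}

\end{document}
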